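# Priors Succeed Where Rankings Fail: Online Learning with Finitely Many Errors under General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the classes that can be learned online with finitely many errors almost surely, under an arbitrary 0-1 loss on finitely many labels. For the classification loss, Wu and Santhanam (2021) showed that the answer is effective countability. For general losses they conjectured that it is the existence of a ranking of the hypotheses. We refute this conjecture for every nontrivial loss on finitely many labels other than the classification loss, and show that priors take the place of rankings.

Our main theorem compares errors along the sample path. For any class and any learner, there is a countably supported prior whose Bayes rules make at most $\Delta+1+o(1)$ times as many errors as that learner. This holds for every member of the class, including those outside the support of the prior. Here $\Delta$ bounds the number of labels for which one prediction is correct, and the constant $\Delta+1$ is optimal. Conversely, every analytic class that is not learnable carries a single prior on which all learners fail. Both results extend to dependent instances and random labels.

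**Keywords:** Online Learning, Finite Error, General Loss, Bayes Rule, Complete Class

## 1. Introduction

Fix a class $\mathcal H$ of functions from $\mathcal X$ to $\mathcal Y$, a distribution $\mu$ on $\mathcal X$, and a loss $\ell:\mathcal Y\times\mathcal Y\to\{0,1\}$. Instances $X_1,X_2,\ldots$ are drawn independently from $\mu$ and labeled by an unknown $h\in\mathcal H$. A learner predicts each label before seeing it, and a prediction with loss 1 is an error. The class is *eventually almost surely* (eas) learnable if one learner makes finitely many errors with probability 1 for every $h\in\mathcal H$.

Wu and Santhanam (2021) introduced this model as a non-uniform relaxation of the mistake bounds of Littlestone (1988). For the classification loss, they proved that $\mathcal H$ is learnable exactly when it is countable up to null sets. They also found that this criterion fails for other losses, already with three labels. Their Conjecture 13 proposes a replacement: the hypotheses can be ranked so that the consistent hypotheses of lowest rank eventually determine a safe prediction. The later characterizations of finite error learning by Lu (2024, 2026) concern the classification loss. For general losses, Wu and Santhanam (2020, Theorem 1) reduce learnability of a class to the existence of learners with uniform guarantees on countably many subclasses. That result does not say what such learners look like, or what obstructs them.

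This paper answers both questions with priors. If any learner succeeds, then a Bayes rule succeeds. If none succeeds, then one prior witnesses the failure of all of them.

Several earlier results compare Bayes rules with other procedures. Haussler et al. (1994) bound the errors of a Bayes rule on average over its prior. Hutter (2003) bounds them for each model of positive prior mass; see also Merhav and Feder (1998). Neither kind of bound covers every member of an uncountable class, and Bayes rules can behave badly on the remaining members (Freedman, 1965). The complete class theorems of Wald (1950) and Le Cam (1955) compare expected risks, and without compactness they provide only limits of Bayes rules.

The closest work is that of Ryabko (2017, 2019). For any class of processes over a finite alphabet, he constructs a countably supported prior that matches a given predictor in expected logarithmic loss, up to an additive $O(\log n)$. A guarantee whose slack grows with $n$ cannot yield finitely many errors. In our bound, the slack depends only on the number of errors of the competing learner and on the confidence level.

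**Bayes rules.** Let $R_n$ be the number of errors of an arbitrary learner in the first $n$ steps. Theorem 4 constructs a countably supported prior such that, for every member of the class, the number $M_n$ of errors of any of its Bayes rules satisfies

$$M_n\le(\Delta+1)R_n+O\left(1+\sqrt{R_n\log (R_n+1)}\right)\quad\text{for all } n,\text{ almost surely.}$$

Thus Bayes rules inherit the finite error guarantee. They also inherit, up to a constant factor, every almost sure error rate, such as those in Appendix C of Wu and Santhanam (2021). The class need not be closed, compact or measurable. The leading constant cannot be lowered.

**Characterization.** Theorem 7 gives a criterion that does not mention learners. An analytic class is eas-learnable if and only if, under every prior, the smallest posterior probabilities of error have a finite sum almost surely. Under i.i.d. sampling, a class that fails this test carries a prior on which every learner makes infinitely many errors with probability 1.

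**Rankings.** Theorem 10 shows that the conjectured ranking need not exist, even for a compact class on a countable domain. A learner may have to act on strong statistical evidence while every label remains logically possible.

## 2. Problem setup

The instance space $\mathcal X$ has a separable $\sigma$-algebra, as in Wu and Santhanam (2021). The label space $\mathcal Y$ is finite or countable. We say that $y$ *covers* $y'$ if $\ell(y,y')=0$. Unless stated otherwise, we assume that there is an integer $\Delta\ge1$ such that every label covers at most $\Delta$ labels and is covered by at most $\Delta$ labels. Every loss on a finite label set has this property. The classification loss on a countable label set has it with $\Delta=1$.

Write $\mathcal Z=\mathcal X\times\mathcal Y$ and $Z_n=(X_n,Y_n)$. A *model* is a probability law $P$ for $Z_1,Z_2,\ldots$. Fix a $\sigma$-finite measure $\nu$ on $\mathcal X$, and let $\lambda$ be its product with counting measure on $\mathcal Y$. We consider nonempty classes $\mathcal P$ of models under which each $Z_1^n=(Z_1,\ldots,Z_n)$ has a density $p(u)$, $u\in\mathcal Z^n$, with respect to $\lambda^n$. We write $uxy$ for the history $u$ followed by the pair $(x,y)$.

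The setting of the introduction is the case $\nu=\mu$, with one model for each $h\in\mathcal H$. Its density is the indicator that $h$ is consistent with $u$. When $\mathcal X$ is countable, we can take $\nu$ to be counting measure, and then every class of models is allowed.

A *learner* is a measurable map $\Phi:\mathcal Z^*\times\mathcal X\to\mathcal Y$. It errs at step $n$ if $\ell(\Phi(Z_1^{n-1},X_n),Y_n)=1$.

**Definition 1** *A learner eas-learns $\mathcal P$ if it makes finitely many errors $P$-almost surely for every $P\in\mathcal P$. The class is eas-learnable if such a learner exists.*

**Definition 2** *Let $\pi$ be a finite measure with countable support in $\mathcal P$, and let $m(u)=\sum_P\pi(P)p(u)$. A Bayes rule of $\pi$ is a learner that, for almost every $(u,x)$, predicts a label $y$ minimizing*

$$\sum_{y'}\ell(y,y')\,m(uxy').$$

A minimizer exists almost everywhere. Indeed, the masses covered by the various predictions sum to at most $\Delta\sum_{y'}m(uxy')<\infty$, so one of them is largest. Ties may be broken in any way, and rescaling $\pi$ does not change its Bayes rules. For a hypothesis class, a Bayes rule predicts a label that covers the largest prior mass of consistent hypotheses.

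Let $d_n(P,Q)$ be the total variation distance between the laws of $Z_1^n$ under $P$ and $Q$. These pseudometrics increase with $n$. They make every class a separable metrizable space, because each $L^1(\lambda^n)$ is separable.

A class is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. For example, $\{h_\theta\}$ gives an analytic class whenever $\theta$ ranges over a Polish space and $(\theta,x)\mapsto h_\theta(x)$ is measurable.

We will use the following pathwise form of Lemma 4 of Wu and Santhanam (2021), with their proof.

**Lemma 3** *Given learners $\Phi_1,\Phi_2,\ldots$, there is a learner that makes finitely many errors on every sequence on which some $\Phi_k$ does.*

**Proof** Follow the $\Phi_k$ that minimizes $k$ plus its number of past errors. If $\Phi_t$ makes $s$ errors in total, then only indices $k\le s+t$ are followed. Each of them errs at most $s+t$ times while it is followed. ■

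## 3. Bayes rules

The following theorem is our main result.

**Theorem 4** *For every class $\mathcal P$ and every learner $\Phi$, there is a countably supported prior $\pi$ on $\mathcal P$ with the following property. Let $R_n$ and $M_n$ count the errors of $\Phi$ and of any Bayes rule of $\pi$ in the first $n$ steps. For every $P\in\mathcal P$ and $\delta\in(0,1)$, with $P$-probability at least $1-\delta$, for all $n$,*

$$M_n\le(\Delta+1)R_n+\Delta\left(13\sqrt{R_n\Lambda_n}+5\Lambda_n\right),\qquad \Lambda_n=\ln\frac{12(R_n+1)}{\delta}.\tag{1}$$

The proof uses a potential on unnormalized priors that never exceeds the total mass. If a Bayes rule does much worse than $\Phi$ under some $P$, then adding mass to $P$ raises the potential by at least twice the added mass. Only a bounded amount of mass can be added in this way, and the limit is the required prior.

Greedy construction of mixtures appears in Li and Barron (1999) and Ryabko (2017), and multiplicative accounting of errors in Littlestone and Warmuth (1994). The new ingredient is a potential whose increments control an exponential moment of the entire error path.

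Fix $\Phi$. For a finite, countably supported $\pi$ with mixture density $m$, put

$$A(u,x)=\{y:\ell(\Phi(u,x),y)=0\},\qquad b(u,x)=\sum_{y\notin A(u,x)}m(uxy).$$

Thus $b$ is the mass of the labels on which $\Phi$ would err. Let $\epsilon$ range over $\{2^{-k}:k\ge1\}$, and set

$$\gamma=\frac{\epsilon}{\Delta(1+2\epsilon)}.$$

For a horizon $N$, let $G=0$ on $\mathcal Z^N$. Define $G$ on shorter histories by

$$G(u)=\int\Bigg[\sum_{y\in A(u,x)}\Big(G(uxy)+\gamma\min\big\{\epsilon\, m(uxy)+G(uxy),\ (1+2\epsilon)\,b(u,x)\big\}\Big)+(1-\epsilon)\sum_{y\notin A(u,x)}G(uxy)\Bigg]\nu(dx).\tag{2}$$

By backward induction, $G$ is nondecreasing in $\pi$ and in $N$. Let $F_\epsilon(\pi)$ be the limit of $G(\emptyset)$ as $N\to\infty$. The potential is

$$F(\pi)=\sum_\epsilon\epsilon F_\epsilon(\pi).$$

Call a step $(u,x,y)$ *doubtful* at scale $\epsilon$ if

$$y\in A(u,x)\quad\text{and}\quad(1+\epsilon)\,m(uxy)<(1+2\epsilon)\,b(u,x).\tag{3}$$

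At such a step $\Phi$ is correct, but the posterior considered an error of $\Phi$ nearly as likely as the observed label, or more likely. Let $f_n^\epsilon$ count the doubtful steps among the first $n$, and define

$$W_n^\epsilon=(1+\gamma)^{f_n^\epsilon}(1-\epsilon)^{R_n},\qquad S_\pi=\sum_\epsilon\epsilon^2\sup_{n\ge0}W^\epsilon_n .$$

We write $\|\pi\|$ for the total mass of $\pi$, and $[P]$ for a unit mass at $P$.

**Lemma 5** *For every finite, countably supported $\pi$:*

1. *$0\le F(\pi)\le\|\pi\|$.*
2. *If $F(\pi+w[P])<F(\pi)+2w$ for all $w>0$, then $\mathbb E_P S_\pi\le3$.*

**Proof** For the first part, we show by backward induction that $G\le m$ almost everywhere. Since $|A(u,x)|\le\Delta$, the integrand in (2) is at most

$$\sum_{y\in A(u,x)}m(uxy)+\gamma\Delta(1+2\epsilon)\,b(u,x)+(1-\epsilon)\,b(u,x)=\sum_y m(uxy).$$

This integrates to $m(u)$ for almost every $u$. Hence $F_\epsilon(\pi)\le\|\pi\|$, and the claim follows from $\sum_\epsilon\epsilon=1$.

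For the second part, fix $\epsilon$, $N$ and $w>0$. Use primes for the quantities associated with $\pi'=\pi+w[P]$. Then $m'=m+wp$, $b'\ge b$, and $D=G'-G\ge0$.

Call a step *$w$-doubtful* if (3) holds with $m'$ in place of $m$ and with $b$ unchanged. At almost every such step,

$$\epsilon m+G\le\epsilon m'+G'\le(1+\epsilon)m'<(1+2\epsilon)b\le(1+2\epsilon)b',$$

where $m,m',G,G'$ are evaluated at $uxy$. So the minimum in (2) equals its first argument for both $\pi$ and $\pi'$, and it increases by exactly $\epsilon wp(uxy)+D(uxy)$. At all other steps it does not decrease. Therefore

$$D(u)\ge\int\sum_y\Big[\theta(u,x,y)\,D(uxy)+\gamma\epsilon w\,p(uxy)\,1\{(u,x,y)\text{ is }w\text{-doubtful}\}\Big]\nu(dx).\tag{4}$$

Here $\theta=1+\gamma$ at $w$-doubtful steps, $\theta=1-\epsilon$ when $\Phi$ errs, and $\theta=1$ otherwise.

Let $W_n^{\epsilon,w}$ be the product of $\theta$ over the first $n$ steps. Iterating (4) gives

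$$D(\emptyset)\ge\epsilon w\,\mathbb E_P\sum_{n=1}^N\gamma W_{n-1}^{\epsilon,w}\,1\{\text{step }n\text{ is }w\text{-doubtful}\}\ge\epsilon w\Big(\mathbb E_P\max_{n\le N}W_n^{\epsilon,w}-1\Big).$$

The last inequality holds because the sum is the total of the upward increments of a sequence that starts at 1. Let $N\to\infty$, multiply by $\epsilon$, and sum over $\epsilon$. Since $\sum_\epsilon\epsilon^2=1/3$, we obtain

$$2>\frac{F(\pi')-F(\pi)}{w}\ge\mathbb E_P\sum_\epsilon\epsilon^2\sup_nW_n^{\epsilon,w}-\frac13 .$$

The inequality in (3) is strict, so a doubtful step is $w$-doubtful for all small $w$. Fatou's lemma as $w\downarrow0$ gives $\mathbb E_PS_\pi\le 7/3$. ■

**Proof [Proof of Theorem 4]** We first construct the prior. Let $\mathcal D$ be a countable dense subset of $\mathcal P$, and let $\pi_0$ be a probability on $\mathcal D$ that gives every member positive mass. Let $P_1,P_2,\ldots$ list each member of $\mathcal D$ infinitely often. Define $\pi_k=\pi_{k-1}+w_k[P_k]$, where

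$$w_k=\sup\big\{w\ge0:F(\pi_{k-1}+w[P_k])\ge F(\pi_{k-1})+2w\big\}.$$

The set contains 0 and is bounded by Lemma 5(1). It contains its supremum because $F$ is nondecreasing. Consequently

$$2(\|\pi_k\|-1)\le F(\pi_k)\le\|\pi_k\|,$$

so $\|\pi_k\|\le2$. Thus $\pi_k$ increases to a finite measure $\pi$ on $\mathcal D$. Its normalization is our prior.

We next show that

$$\mathbb E_PS_\pi\le3\qquad\text{for every }P\in\mathcal P.\tag{5}$$

By the maximality of $w_k$, Lemma 5(2) applies to $\pi_k$ and $P_k$. Hence $\mathbb E_{P_k}S_{\pi_k}\le3$. A step that is doubtful for $\pi$ is doubtful for all $\pi_k$ with $k$ large, again because (3) is strict. This gives $S_\pi\le\liminf_kS_{\pi_k}$. For $P\in\mathcal D$, Fatou's lemma along the indices with $P_k=P$ proves (5).

Now restrict the suprema in $S_\pi$ to $n\le N$. The result is a bounded function of $Z_1^N$, so its expectation is continuous in $P$. By density, this expectation is at most 3 for every $P\in\mathcal P$. Letting $N\to\infty$ proves (5).

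The same density argument shows that $m(Z_1^n)>0$ almost surely under every $P\in\mathcal P$, since this holds for $P\in\mathcal D$. Also $m(Z_1^n)<\infty$ almost surely, since $m$ is integrable.

Suppose that a Bayes rule errs at a step $(u,x,y)$ where $\Phi$ is correct. The quantity minimized in Definition 2 is then at least $m(uxy)$ for the Bayes prediction, and it equals $b(u,x)$ for the prediction of $\Phi$. Hence $0<m(uxy)\le b(u,x)$, and the step is doubtful at every scale. Almost surely, therefore,

$$M_n\le R_n+f_n^\epsilon\qquad\text{for all }n\text{ and }\epsilon.\tag{6}$$

By (5) and Markov's inequality, $S_\pi\le3/\delta$ with probability at least $1-\delta$. On this event, for all $n$ and $\epsilon$,

$$f_n^\epsilon\ln(1+\gamma)\le R_n\ln\frac1{1-\epsilon}+\ln\frac{3}{\delta\epsilon^2}.$$

For $\epsilon\le1/2$ we have

$$\frac1{\ln(1+\gamma)}\le1+\frac1\gamma\le\frac{\Delta(1+3\epsilon)}{\epsilon},\qquad \ln\frac1{1-\epsilon}\le\frac{\epsilon}{1-\epsilon},\qquad\frac{1+3\epsilon}{1-\epsilon}\le1+8\epsilon.$$

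It follows that

$$f_n^\epsilon\le\Delta\left(R_n+8\epsilon R_n+\frac5{2\epsilon}\ln\frac3{\delta\epsilon^2}\right).\tag{7}$$

It remains to choose $\epsilon$. If $R_n\le4\Lambda_n$, take $\epsilon=1/2$. The last two terms in (7) are then at most $8\sqrt{R_n\Lambda_n}$ and $5\Lambda_n$.

Otherwise, put $a=\sqrt{\Lambda_n/R_n}<1/2$ and take the dyadic $\epsilon\in(a/2,a]$. Since $\Lambda_n\ge1$, we have $\epsilon^{-2}\le4R_n$, so the logarithm in (7) is at most $\Lambda_n$. The last two terms then total at most $13\sqrt{R_n\Lambda_n}$. In both cases, (6) gives (1). ■

Letting $\delta\downarrow0$ gives the following consequence.

**Corollary 6** *For the prior of Theorem 4 and every $P\in\mathcal P$, the following hold almost surely. If $R_n$ is bounded, then $M_n$ is bounded. If $R_n\to\infty$, then $\limsup_n M_n/R_n\le\Delta+1$.*

The constant is optimal, already for i.i.d. instances with deterministic labels.

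**Example 1** Let $|\mathcal Y|=\Delta+1$, let $\tau$ be a permutation of $\mathcal Y$ without fixed points, and put $\ell(y,y')=1\{y'=\tau(y)\}$. For $\Delta=1$ this is binary classification. For every odd $\Delta$, choosing an involution makes the loss symmetric.

Let $\mathcal X=\mathbb N\times\mathcal Y$. Row $j$ has mass proportional to $2^{-j^2}$, spread uniformly over its points. The hypotheses are $h_c(j,y)=c_j$, for $c\in\mathcal Y^{\mathbb N}$.

The probability that a later row is visited before row $j$ is at most $4^{-j}$. By the Borel-Cantelli lemma, almost surely, for all large $j$, the rows visited before row $j$ are exactly $1,\ldots,j-1$.

Let $\Phi$ predict $y$ when $(j,y)$ is the first point seen in its row, and predict $c_j$ on later visits. Under every hypothesis, it errs independently with probability $1/(\Delta+1)$ at each first visit, and at no other step.

Now take any prior, and its Bayes rule that breaks ties by a fixed order on $\mathcal Y$. When exactly rows $1,\ldots,j-1$ have been seen, its prediction on row $j$ is a function $\beta_j(c_1,\ldots,c_{j-1})$. Define $c_j=\tau(\beta_j(c_1,\ldots,c_{j-1}))$ recursively. Under $h_c$, the Bayes rule errs at all but finitely many first visits. Hence $\liminf_n M_n/R_n\ge\Delta+1$ almost surely.

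The assumption $\Delta<\infty$ is also needed. Give row $j$ its own set of $2^j$ labels and $2^j$ points, with loss 1 between labels from different sets. Then $\Phi$ eas-learns the class, while every prior has a Bayes rule that does not.

## 4. Characterization

For a Borel probability $\rho$ on $\mathcal P$, let $P_\rho=\int P\,d\rho(P)$ and

$$e_n^\rho=\min_{y}P_\rho\big(\ell(y,Y_n)=1\mid Z_1^{n-1},X_n\big).$$

This is the smallest posterior probability of error at step $n$.

**Theorem 7** *Statements 1 and 2 below are equivalent for every class $\mathcal P$. If $\mathcal P$ is analytic, they are also equivalent to statement 3.*

1. *$\mathcal P$ is eas-learnable.*
2. *There is a countably supported prior on $\mathcal P$ all of whose Bayes rules eas-learn $\mathcal P$.*
3. *For every Borel probability $\rho$ on $\mathcal P$, we have $\sum_n e_n^\rho<\infty$ almost surely under $P_\rho$.*

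Statement 3 only provides a separate learner for each prior. The next lemma is the step that merges such learners into one.

For $\eta>0$, call a class $\mathcal G$ *$\eta$-easy* if there is an $N$ with the following property. For every finitely supported prior $\rho$ on $\mathcal G$ and every $N'>N$, some learner errs during the steps $(N,N']$ with $P_\rho$-probability at most $\eta$. Subclasses of an $\eta$-easy class are $\eta$-easy.

**Lemma 8** *If $\mathcal G$ is $\eta$-easy, then a single learner makes finitely many errors with probability at least $1-\eta$ under every $P\in\mathcal G$.*

**Proof** We use a linear description of randomized strategies, in the manner of the sequence form of a game (von Stengel, 1996). A *flow* is a sequence of nonnegative functions $a_n\in L^\infty(\lambda^n)$, $n>N$, such that almost everywhere

$$\sum_y a_n(u,x,y)\le s_{n-1}(u),\qquad\text{where}\quad s_N=1,\quad s_n(uxy')=\sum_{y:\,\ell(y,y')=0}a_n(u,x,y).$$

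All these functions take values in $[0,1]$, and $s_n$ is nonincreasing along almost every path.

Each learner defines a flow. Let $a_n(u,x,y)$ indicate that it has made no error since step $N$ and now predicts $y$. Then $s_n$ indicates that it makes no error during $(N,n]$.

The flows form a convex set that is compact in the product of the weak* topologies. This follows from the Banach-Alaoglu theorem, since the sums defining $s_n$ are finite and the inequalities can be checked on finite partial sums. Each map $a\mapsto\mathbb E_Ps_n$ is linear and continuous. Indeed, it integrates $a_n(u,x,y)$ against $\sum_{y':\ell(y,y')=0}p(uxy')$, a function whose integral is at most $\Delta$.

Fix $P_1,\ldots,P_r\in\mathcal G$ and $n>N$. The vectors $(\mathbb E_{P_i}s_n)_{i\le r}$ form a compact convex subset of $\mathbb R^r$. Since $\mathcal G$ is $\eta$-easy, every weighted average of the coordinates reaches $1-\eta$ somewhere on this set. By the minimax theorem, some flow has all $r$ coordinates at least $1-\eta$. Compactness and monotonicity in $n$ now give one flow with

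$$\mathbb E_Ps_n\ge1-\eta\qquad\text{for all }P\in\mathcal G\text{ and }n>N.$$

In particular, $P(\lim_n s_n>0)\ge1-\eta$ for every $P\in\mathcal G$.

After step $N$, predict a label $y$ maximizing $a_n(u,x,y)$, and let $\alpha$ be this maximum. At an error, both $s_n\le s_{n-1}-\alpha$ and $s_n\le\Delta\alpha$. These imply $s_n\le\frac{\Delta}{\Delta+1}s_{n-1}$. Hence there are finitely many errors whenever $\lim_ns_n>0$. ■

**Proof [Proof of Theorem 7]** Statement 2 implies statement 1, and the converse follows from Corollary 6.

We use Lévy's conditional Borel-Cantelli lemma (Williams, 1991, Theorem 12.15). It implies that, almost surely, a learner errs infinitely often exactly when its conditional error probabilities given $(Z_1^{n-1},X_n)$ have an infinite sum. Under $P_\rho$, these probabilities are at least $e_n^\rho$ for every learner. So statement 1 implies statement 3.

Now suppose that $\mathcal P$ is analytic and not eas-learnable. We claim that there are $\eta>0$ and a Borel probability $\rho$ such that

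$$P_\rho(\Phi\text{ errs infinitely often})\ge\eta\qquad\text{for every learner }\Phi.\tag{8}$$

Applied to a learner that attains $e_n^\rho$ at each step, this claim and Lévy's lemma show that statement 3 fails.

To prove the claim, note that for some $\eta>0$ the class $\mathcal P$ is not a countable union of $\eta$-easy classes. Otherwise we could apply Lemma 8 to the pieces for $\eta=1/2,1/3,\ldots$ and combine the resulting learners by Lemma 3. The combined learner would eas-learn $\mathcal P$.

The next step is a standard reduction from descriptive set theory; see, for example, Solecki (1994). Let $\varphi:\mathbb N^{\mathbb N}\to\mathcal P$ be a continuous surjection. Remove from $\mathbb N^{\mathbb N}$ every basic open set whose image is a countable union of $\eta$-easy classes. There are countably many basic open sets, so the remaining closed set $K$ is nonempty. Moreover, $\varphi(V\cap K)$ is not $\eta$-easy for any open $V$ meeting $K$. If it were, a basic neighborhood of a point of $K$ would have been removed.

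We construct random points $\zeta_0,\zeta_1,\ldots$ of $K$, each with finitely many possible values, and deterministic times $0=N_0<N_1<\cdots$. Let $\zeta_0$ be any fixed point of $K$.

For each possible value $\zeta$ of $\zeta_{j-1}$, choose a ball $V$ around $\zeta$, of radius at most $2^{-j}$ in a fixed complete metric, such that

$$d_{N_{j-1}}(\varphi(\zeta'),\varphi(\zeta))\le2^{-j}\qquad\text{for all }\zeta'\in V.$$

Since $\varphi(V\cap K)$ is not $\eta$-easy, there are a finitely supported distribution on $V\cap K$ and a time $N'$ such that, under the corresponding mixture, every learner errs during $(N_{j-1},N']$ with probability greater than $\eta$. Use this distribution as the conditional law of $\zeta_j$ given $\zeta_{j-1}=\zeta$. Let $N_j$ be the largest of the finitely many times $N'$.

The points $\zeta_j$ converge to a random point $\zeta_\infty$. Let $\rho$ be the law of $\varphi(\zeta_\infty)$. By the triangle inequality and continuity,

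$$d_{N_j}(\varphi(\zeta_\infty),\varphi(\zeta_j))\le\sum_{i>j}2^{-i}=2^{-j}.$$

Under $P_\rho$, every learner therefore errs during $(N_{j-1},N_j]$ with probability at least $\eta-2^{-j}$. The probability that infinitely many of these events occur is at least the limit superior of their probabilities. This proves (8). ■

The prior constructed above is carried by a compact set, namely a continuous image of the branches of a finitely branching tree. Hence an analytic class is eas-learnable as soon as all its compact subclasses are.

With i.i.d. sampling, the failure can be made certain. The proof is in Appendix A.

**Corollary 9** *Let $\mathcal P$ be analytic, and suppose that $Z_1,Z_2,\ldots$ are i.i.d. under each of its members. Exactly one of the following holds.*

1. *The Bayes rules of some countably supported prior make finitely many errors almost surely under every $P\in\mathcal P$.*
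2. *For some Borel probability $\rho$ on $\mathcal P$, every learner makes infinitely many errors almost surely under $P_\rho$.*

The equivalence with statement 3 of Theorem 7 can fail when $\Delta$ is infinite.

**Example 2** Let $\mathcal X=\mathbb N$, with $\mu(j)$ proportional to $2^{-j^2}$. The labels are $a_1,a_2,\ldots$ and $b_1,b_2,\ldots$. Each label covers itself, and $b_k$ and $a_i$ cover each other when $i\le k$. All other pairs have loss 1. Let $\mathcal H$ consist of all functions into $\{a_1,a_2,\ldots\}$.

Given a prior, choose $k_j$ such that $b_{k_j}$ covers $h(j)$ with probability at least $1-2^{-j}$. Predicting $b_{k_j}$ at the first visit to $j$, and the known label afterward, gives finitely many errors almost surely. So statement 3 holds.

Given a learner, however, we can choose $h(1),h(2),\ldots$ recursively to defeat it. On the event that no larger point precedes the first visit to $j$, its prediction at that visit depends on $h$ only through $h(1),\ldots,h(j-1)$. Every prediction covers finitely many $a_i$. We can therefore choose $h(j)$ so that the probability of this event together with a correct prediction is at most $2^{-j}$. As in Example 1, the event occurs for all large $j$ almost surely. The learner thus errs infinitely often.

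## 5. Rankings

We return to a hypothesis class $\mathcal H$, a distribution $\mu$, and a symmetric loss with $\ell(y,y)=0$. A *ranking* is a map $\mathbf r:\mathcal H\to\mathbb N$. Call it *valid* for an instance sequence if, for every $h\in\mathcal H$, the following hold at all sufficiently late steps $n$:

1. $h$ has minimal rank among the hypotheses that agree with it on $X_1,\ldots,X_{n-1}$;
2. one label covers the values at $X_n$ of all these hypotheses of minimal rank.

Conjecture 13 of Wu and Santhanam (2021) asserts that $\mathcal H$ is eas-learnable if and only if one ranking is valid for almost every instance sequence. Call a loss *trivial* if some label covers all of $\mathcal Y$.

**Theorem 10** *Let $\mathcal Y$ be finite, and let $\ell$ be neither trivial nor the classification loss. There are a countable $\mathcal X$, a distribution $\mu$, and a compact eas-learnable class $\mathcal H$ such that every ranking is invalid with probability 1. In fact, each ranking fails almost surely at a single hypothesis that does not depend on the sample.*

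**Proof** There are two distinct labels that cover each other. Call them 0 and 1.

The domain is a disjoint union of blocks $j\ge1$, where block $j$ has mass $2^{-j}$. It consists of a point $q_j$ and, for each $y\in\mathcal Y$, a set $B_{j,y}$ of $4^j$ equally likely points. The masses satisfy $\mu(B_{j,y})=2^j\mu(q_j)$.

Let $\mathcal H$ consist of all functions $h$ with the following property. On each $B_{j,y}$, the function $h$ takes values in $\{0,1\}$ and equals $1\{h(q_j)=y\}$ on at least two thirds of the points. This class is a product of nonempty finite sets, one for each block, so it is compact.

We first give a learner. It predicts 0 on every $B_{j,y}$, which is never an error. At the first visit to $q_j$, it predicts a label $y$ for which the draws so far from $B_{j,y}$ contain a strict majority of ones, and predicts arbitrarily if there is none. On later visits it predicts the known label.

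Let $T_{j,y}$ be the number of draws from $B_{j,y}$ before the first visit to $q_j$. It is geometric with mean $2^j$, and $\Pr(T_{j,y}=t)\le2^{-j}$ for all $t$. Given $T_{j,y}=t$, these draws are independent and uniform. By Hoeffding's inequality, the value $1\{h(q_j)=y\}$ fails to have a strict majority with probability at most $e^{-t/18}$. The probability of an error in block $j$ is therefore at most

$$|\mathcal Y|\,2^{-j}\sum_{t\ge0}e^{-t/18}\le19\,|\mathcal Y|\,2^{-j}.$$

There is at most one error per block, so the Borel-Cantelli lemma shows that $\mathcal H$ is eas-learnable.

Now let $\mathbf r$ be any ranking. By the Baire category theorem, some level set $\{\mathbf r=k\}$ is dense in a nonempty cylinder $C\subseteq\mathcal H$ that fixes only the blocks $1,\ldots,j_0$. Fix $h\in C$ with $\mathbf r(h)=k$.

Markov's inequality gives $\Pr(T_{j,y}>4^j/3)\le3\cdot2^{-j}$. Almost surely, for all large $j$, at most one third of each $B_{j,y}$ has been seen when $q_j$ first appears. Consider such a step with $j>j_0$.

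For every $y\in\mathcal Y$, we can change $h$ on unseen points of block $j$ to obtain $h'\in C$ with $h'(q_j)=y$. By density, some hypothesis of rank $k$ agrees with $h'$ on all previously seen points and on $q_j$. Thus the hypotheses of rank $k$ that are consistent with the history take every value in $\mathcal Y$ at $q_j$.

If $k$ is not the minimal consistent rank, condition 1 fails at this step. If it is, condition 2 fails, because the loss is not trivial. This happens at infinitely many steps almost surely. ■

In particular, the conjecture fails for the ternary loss in Example 2 of Wu and Santhanam (2021). By Theorem 7, the class constructed here is learned by a weighted vote among countably many of its members.

## 6. Discussion

For the classification loss, learnability makes the class itself effectively countable. Under a general loss the class may be uncountable, but countability survives in the learner: a weighted countable subclass suffices to learn every member. The weights matter because they let many consistent hypotheses outvote a few, whereas a ranking requires that none of its leading hypotheses object.

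Our prior depends on the competing learner, and we make no claim that it is computable. Two questions remain. First, Example 1 shows that $\Delta+1$ is optimal when ties are broken arbitrarily. We do not know whether a suitable prior together with a suitable tie-breaking rule always achieves the constant 1. Second, Examples 1 and 2 show that the results can fail for countable label sets with $\Delta=\infty$. It would be interesting to determine exactly which such losses still satisfy Theorem 7.

## Appendix A. Omitted proofs

**Proof [Proof of Corollary 9]** The two alternatives exclude each other. Suppose that the first fails. By Theorem 7 the class is not eas-learnable, so there are $\rho$ and $\eta>0$ satisfying (8). For a learner $\Phi$, define the Borel set

$$E(\Phi)=\{P\in\mathcal P:P(\Phi\text{ makes finitely many errors})>0\}.$$

We first show that $E(\Phi)$ is eas-learnable. Run $\Phi$ repeatedly, starting each run with an empty history and using only new observations. End the $k$th run at its first error after its $k$th step.

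The observations are i.i.d. and each run starts at a stopping time. Hence, conditionally on the past, the $k$th run lasts forever with probability $P(\Phi\text{ makes no error after step }k)$. For $P\in E(\Phi)$, this increases to a positive limit. So almost surely some run lasts forever, and the total number of errors is finite.

Choose learners $\Phi_1,\Phi_2,\ldots$ so that $E=\bigcup_kE(\Phi_k)$ has the largest $\rho$-measure among all such countable unions. The supremum is attained by merging a sequence of families that approach it. By the previous paragraph and Lemma 3, $E$ is eas-learnable. Inequality (8) then gives $\rho(E)\le1-\eta$.

Let $\rho'$ be $\rho$ conditioned on the complement of $E$. By maximality, $\rho'(E(\Phi))=0$ for every learner $\Phi$. Therefore every learner makes infinitely many errors almost surely under $P_{\rho'}$. ■
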